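\documentclass[12pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1.05in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\real}{\mathbb{R}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\transpose}{^{\scriptscriptstyle\top}}
\newcommand{\half}{\tfrac12}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\refl}{refl}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\identity}{Id}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\approxmin}[2]{{#1}\text{-}\!\argmin_{#2}}

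\begin{document}

\title{Sharp Objective-Gap Tolerances for Inexact ADMM Algorithms, with
Applications to Stochastic Mixed Integer Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The ADMM is known to converge when the square roots of its subproblem
objective gaps are summable. This paper weakens that requirement without
changing the algorithm. If the first objective term has a bounded domain and
the problem is feasible, gaps that merely tend to zero give asymptotic
feasibility and convergence of the dual values, even if the multipliers are
unbounded or no dual solution exists. A fixed tolerance $\tau$ gives asymptotic
errors $O(\tau^{1/4})$, uniformly over problems of a given dimension and
radius. If, in addition, each objective term is smooth plus polyhedral,
summable gaps make the multipliers converge, with no growth condition. For
arbitrary domains, a primal growth exponent $\gamma$ allows the square root to
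be replaced by the power $1/(2-2\gamma)$. All these conditions and exponents
are sharp. The results apply to the computation of Lagrangian bounds for
stochastic mixed-integer programs by progressive hedging.
\end{abstract}

\section{Introduction}

This paper determines how accurately one must solve the subproblems of the
alternating direction method of multipliers (ADMM) when accuracy is measured by
objective value. Writing $\tau_k$ for the objective tolerance at iteration $k$,
Eckstein~\cite[Proposition 17]{Eck26} recently proved convergence under the
condition $\sum_k\sqrt{\tau_k}<\infty$, by refining the summable-error theory
of~\cite{EckBer92}. The three main results below concern the same algorithm,
with the same freedom in its penalty, preconditioner, and relaxation factors,
and with both subproblems inexact.
\begin{enumerate}
\item For feasible problems with a bounded domain, $\tau_k\to0$ is enough for
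the constraint violations to vanish and the dual values to converge to the
optimum. A fixed tolerance $\tau$ leaves errors $O(\tau^{1/4})$, with a
constant independent of the size or existence of optimal multipliers
(Proposition~\ref{prop:vanish}).
\item If each objective term is also the sum of a differentiable and a
polyhedral convex function, $\sum_k\tau_k<\infty$ is enough for the multipliers
to converge to a dual solution (Proposition~\ref{prop:poly}).
\item Without any boundedness assumption,
$\sum_k\tau_k^{1/(2-2\gamma)}<\infty$ is enough for the multipliers to converge
if the problem has primal growth exponent $\gamma\in(0,\half]$
(Proposition~\ref{prop:growth}). The square root can thus be removed for all
solvable linear and convex quadratic programs. It can be weakened for every
semialgebraic problem with strong duality and a bounded solution set.
\end{enumerate}
The first two results cover all feasible instances of the stochastic
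mixed-integer application in~\cite[Section 7]{Eck26}; see
Section~\ref{sec:sp}. Section~\ref{sec:sharp} shows that each result is sharp,
and that two restrictions are unavoidable. First, over all convex problems, no
power of $\tau_k$ larger than $\half$ guarantees convergence of the
multipliers. Second, without square-root summability the primal iterates may
keep moving within the solution set, so they can only be shown to approach
that set.

For the augmented Lagrangian method, guarantees under summable gaps are already
available from Xu~\cite{Xu21} and, for a Frank-Wolfe type of gap, from Liu,
Liu, and Ma~\cite{LLM19}. That method is therefore not treated here. For
primal-dual splitting, Rasch and Chambolle~\cite{RC20} avoid the square root
when the errors satisfy an $\epsilon$-subgradient inclusion, but retain it for
the weaker objective-gap criterion; they also give ergodic rates for more
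slowly decaying errors. The last-iterate bounds in~\cite{BCP19,LH26} allow
nonsummable errors $e_i$, but involve sums like
$\sum_{i<k}\norm{e_i}/\sqrt{k-i}$, which need not vanish when $e_i\to0$.
Persistent errors in the proximal point algorithm have been handled by
assuming coercivity~\cite{Zas10} or by regularizing the
algorithm~\cite{LMT26}. Here the algorithm is unmodified and the dual problem
need not be coercive.

One ingredient below, Lemma~\ref{lem:obtuse}, adapts the obtuse-angle argument
that Beretta, Cesari, Colomboni, and Paudice~\cite{BCCP26} introduced for the
last iterate of the subgradient method. That argument alone does not give
convergence of the ADMM, because the error to which it is applied is
proportional to the ADMM residual. A second estimate, which bounds the residual
in terms of the dual error, closes the loop.

\section{Foundations}

This section fixes the setting and recalls the result to be improved. Convex
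analysis terminology follows~\cite{Roc70,BC17}. The indicator function of a set
$S$ is $\iota_S$, and $i..j$ denotes $\{i,\ldots,j\}$.

\subsection{The problem and the algorithm}

Let $f:\real^n\to\real\cup\{+\infty\}$ and $g:\real^m\to\real\cup\{+\infty\}$
be closed proper convex, and let $M$ be an $m\times n$ matrix. With
$\phi(p)\doteq f^*(-M\transpose p)$, the primal and dual problems are
\[
\min_{x\in\real^n}\big\{f(x)+g(Mx)\big\},\qquad\qquad
\min_{p\in\real^m}\big\{Q(p)\doteq\phi(p)+g^*(p)\big\}.
\]
Denote their optimal values by $v^*$ and $Q^*$, so that $Q^*\ge-v^*$. Let $X^*$
be the primal solution set and $\Xi^*\doteq\{(x,Mx)\mid x\in X^*\}$.
\emph{Strong duality} means that both problems have solutions and $v^*=-Q^*$ is
finite.

Let $c>0$, let $W$ be symmetric positive definite, and let
$\nu_k\in[\kappa,2-\kappa]$ for all $k$ and some $\kappa\in(0,1]$. Write
$\tau\text{-}\!\argmin$ for the set of points whose objective value is within
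$\tau$ of the infimum. A \emph{run} is any sequence that starts from some
$z^0,p^0\in\real^m$ and satisfies, for all $k\ge0$,
\begin{align}
x^{k+1}&\in\approxmin{\tau_k^x}{x\in\real^n}
 \Big\{f(x)+\inner{p^k}{Mx}+\frac c2\norm{Mx-z^k}_W^2\Big\},\label{xstep}\\
z^{k+1}&\in\approxmin{\tau_k^z}{z\in\real^m}
 \Big\{g(z)-\inner{p^k}{z}
 +\frac c2\norm{\nu_kMx^{k+1}+(1-\nu_k)z^k-z}_W^2\Big\},\label{zstep}\\
p^{k+1}&=p^k+cW\big(\nu_kMx^{k+1}+(1-\nu_k)z^k-z^{k+1}\big).\label{pstep}
\end{align}
As in~\cite{Eck26}, the minimum in~\eqref{xstep} is assumed to be attained,
which is automatic when $\dom f$ is bounded. Set
$\tau_k\doteq\tau_k^x+\tau_{k-1}^z$, with $\tau_{-1}^z\doteq0$.

\begin{theorem}[{\cite[Proposition 17]{Eck26}}]\label{thm:old}
If strong duality holds and $\sum_k\sqrt{\tau_k}<\infty$, then in every run
$\{p^k\}$ converges to a dual solution, and $\{z^k\}$ and $\{Mx^k\}$ have a
common limit. If also $\ri\im\partial f\cap\im M\transpose\ne\emptyset$, this
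limit lies in $MX^*$ and every limit point of $\{x^k\}$ lies in $X^*$.
\end{theorem}

\subsection{A linear change of variables}

Put $U\doteq(cW)^{1/2}$ and replace $M$, $g$, $z^k$, $p^k$ by $UM$,
$g\circ U^{-1}$, $Uz^k$, $U^{-1}p^k$. This substitution preserves all primal,
dual, and subproblem objective values, and produces a run with $c=1$ and
$W=\identity$. These values are therefore assumed until Section~\ref{sec:sp}.
For general $c$ and $W$, the quantitative statements below hold when $Mx$ and
$z$ are measured in the norm $\sqrt c\,\norm{\cdot}_W$.

\section{Objective gaps and slowly varying residuals}

The lemmas of this section hold for every run. Let $\dot x^{k+1}$ and
$\dot z^{k+1}$ be exact minimizers in~\eqref{xstep} and~\eqref{zstep}. For
$k\ge1$, define $e_k\doteq2\sqrt{\tau_k}$ and
\begin{align*}
r^k&\doteq Mx^{k+1}-z^k,&
\alpha^k&\doteq M\dot x^{k+1}-Mx^{k+1},&
\dot q^k&\doteq p^k+r^k+\alpha^k,\\
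s^k&\doteq p^k+z^k,&
\beta^k&\doteq z^k-\dot z^k,&
\dot p^k&\doteq p^k+\beta^k=s^k-\dot z^k.
\end{align*}
If the $g$ minimization is exact, as in progressive hedging, then
$\dot p^k=p^k$. The update~\eqref{pstep} reads
\begin{equation}\label{srec}
s^{k+1}=s^k+\nu_kr^k.
\end{equation}

An objective gap bounds both a distance and a Fenchel-Young gap. The first
bound is the one used in~\cite{Eck26}, and the analysis below needs both.
Decompositions of this kind are familiar for inexact proximal maps;
see~\cite[Section 2]{RC20}.

\begin{lemma}\label{lem:gap}
For all $k\ge1$, one has $\dot z^k=\prox_g(s^k)$,
$\dot p^k\in\partial g(\dot z^k)$,
$-M\transpose\dot q^k\in\partial f(\dot x^{k+1})$, and
\begin{gather}
f(x^{k+1})+\phi(\dot q^k)+\inner{\dot q^k}{Mx^{k+1}}\le\tau_k^x,\qquad
g(z^k)+g^*(\dot p^k)-\inner{\dot p^k}{z^k}\le\tau_{k-1}^z,\label{fy}\\
\norm{\alpha^k}+\norm{\beta^k}\le e_k,\qquad
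\norm{\dot q^k-\dot p^k}\le\norm{r^k}+e_k.\label{errs}
\end{gather}
\end{lemma}
\begin{proof}
Up to additive constants, the minimands producing $x^{k+1}$ and $z^k$ are
$f(x)+\half\norm{Mx-z^k+p^k}^2$ and $g(z)+\half\norm{z-s^k}^2$. Their
optimality conditions give the first three claims, and hence
\begin{equation}\label{fyexact}
f(\dot x^{k+1})+\phi(\dot q^k)+\inner{\dot q^k}{M\dot x^{k+1}}=0,\qquad
g(\dot z^k)+g^*(\dot p^k)-\inner{\dot p^k}{\dot z^k}=0.
\end{equation}
Expand the quadratic terms about the exact minimizers and use~\eqref{fyexact}.
The two objective gaps are then seen to equal the left sides in~\eqref{fy} plus
$\half\norm{\alpha^k}^2$ and $\half\norm{\beta^k}^2$, respectively. This
proves~\eqref{fy}. Those left sides are nonnegative by the Fenchel-Young
inequality, so $\norm{\alpha^k}^2+\norm{\beta^k}^2\le2\tau_k$, which
implies~\eqref{errs}.
\end{proof}

The next lemma shows that a residual much larger than the errors must be
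preceded by a long, nearly straight stretch of $\{s^k\}$. Throughout, let
$B\doteq\lceil1000/\kappa\rceil$.

\begin{lemma}[Nearly straight stretches]\label{lem:window}
Let $\rho>0$, and let $L\ge1$ and $N>BL^2$ be integers. Suppose that
$\norm{r^N}\ge\rho/2$, and that $\norm{r^k}\le\rho$ and $e_k\le\rho/(BL)$ for
all $k\in(N-BL^2)..N$. Then for some $j\in(N-BL^2)..(N-L)$,
\[
\inner{r^{j+L}}{s^{j+L}-s^j}\ge\kappa L\rho^2/10.
\]
\end{lemma}
\begin{proof}
By~\eqref{fyexact}, $\phi$ is proper, so $\tilde f(y)\doteq\phi^*(-y)$ is
closed proper convex. Write $\refl\doteq2\prox-\identity$ for the nonexpansive
reflection maps, and let
\[
T\doteq\half\big(\refl_{\tilde f}\circ\refl_g-\identity\big),\qquad
u^k\doteq T(s^k)=\half\big(\refl_{\tilde f}(2\dot z^k-s^k)-s^k\big).
\]
Thus $u^k$ is the exact Douglas-Rachford residual~\cite{LM79} at $s^k$, and
$-T$ is firmly nonexpansive. Lemma~\ref{lem:gap} gives
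$-M\dot x^{k+1}\in\partial\phi(\dot q^k)$, that is,
$-\dot q^k\in\partial\tilde f(M\dot x^{k+1})$. Hence
$M\dot x^{k+1}=\prox_{\tilde f}(2z^k-s^k)$, and
\[
r^k+\alpha^k=\half\big(\refl_{\tilde f}(2z^k-s^k)-s^k\big).
\]
It follows that $\norm{u^k-r^k}\le\norm{\alpha^k}+\norm{\beta^k}\le e_k$.

Let $\Delta^k\doteq u^{k+1}-u^k$. Firm nonexpansiveness and~\eqref{srec} give
$\norm{\Delta^k}^2\le-\nu_k\inner{\Delta^k}{r^k}$. Since
$2/\nu_k-1\ge\kappa/2$,
\begin{equation}\label{umono}
\norm{u^{k+1}}^2
\le\norm{u^k}^2-\frac\kappa2\norm{\Delta^k}^2+2e_k\norm{\Delta^k}
\le\norm{u^k}^2-\frac\kappa4\norm{\Delta^k}^2+\frac{4e_k^2}{\kappa}.
\end{equation}
In the given range of indices, $e_k\le0.001\rho$, and the terms
$4e_k^2/\kappa$ from its $BL^2$ steps total at most $0.004\rho^2$.
Summing~\eqref{umono} from $k$ to $N-1$ gives
$\norm{u^k}^2\ge(0.499^2-0.004)\rho^2$, so $\norm{r^k}\ge0.4\rho$ throughout
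the range. Summing over all $BL^2$ steps gives
$\sum\norm{\Delta^k}^2\le5\rho^2/\kappa$.

Divide these steps into $BL$ consecutive blocks of length $L$. On some block
$j..(j+L-1)$ one has $\sum\norm{\Delta^k}^2\le0.005\rho^2/L$, and thus
$\sum\norm{\Delta^k}\le0.071\rho$ by the Cauchy-Schwarz inequality. For $k$ in
this block, $\norm{r^k-r^{j+L}}\le0.1\rho$, so
\[
\inner{r^{j+L}}{r^k}\ge\norm{r^{j+L}}\big(\norm{r^{j+L}}-0.1\rho\big)
\ge\rho^2/10.
\]
Multiply by $\nu_k\ge\kappa$, sum over the block, and use~\eqref{srec}.
\end{proof}

\section{Inexact ADMMs with vanishing or fixed tolerances}

This section assumes that
\begin{equation}\label{bounded}
(\forall\,x\in\dom f)\qquad\norm{Mx}\le R.
\end{equation}
The proper function $\phi$ is then a supremum of $R$-Lipschitz affine
functions, so it is finite and $R$-Lipschitz. In particular,
$Q_k\doteq Q(\dot p^k)$ is finite for all $k\ge1$.

\subsection{Excursions of the dual objective}

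For $\rho>0$, call an index $k\ge1$ \emph{$\rho$-regular} if
$\norm{r^k}\le\rho$ and $e_k\le\rho$, and define
$\delta(\rho)\doteq6\rho(R+\rho)$.

\begin{lemma}\label{lem:subgrad}
Let $k$ be $\rho$-regular, $p\in\dom Q$, and $\norm{w-p}\le R+2\rho$. Then
\begin{gather}
\inner{r^k}{s^k-w}+\norm{r^k}^2\le Q(p)-Q_k+\delta(\rho),\label{subgrad}\\
\norm{s^{k+1}-w}^2\le\norm{s^k-w}^2
 +2\nu_k\big(Q(p)-Q_k+\delta(\rho)\big).\label{fejer}
\end{gather}
One may take $(p,w)=(\dot p^j,s^j)$ for any $\rho$-regular $j$.
\end{lemma}
\begin{proof}
The definition of the conjugate and~\eqref{fy} give
\[
\phi(p)\ge\phi(\dot q^k)-\inner{Mx^{k+1}}{p-\dot q^k}-\tau_k^x,\qquad
g^*(p)\ge g^*(\dot p^k)+\inner{z^k}{p-\dot p^k}-\tau_{k-1}^z.
\]
Replacing $\dot q^k$ by $\dot p^k$ changes the first right side by at most
$2R\norm{\dot q^k-\dot p^k}\le4R\rho$. Adding the inequalities therefore yields
\[
\inner{r^k}{\dot p^k-p}\le Q(p)-Q_k+4R\rho+\rho^2/4.
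\]
For any $\rho$-regular $j$, the vector $s^j-\dot p^j=Mx^{j+1}-r^j-\beta^j$ has
norm at most $R+2\rho$, which proves the last claim. Taking $j=k$ shows that
$\inner{r^k}{s^k-w}\le\inner{r^k}{\dot p^k-p}+2\rho(R+2\rho)$,
and~\eqref{subgrad} follows. Finally, \eqref{fejer} follows
from~\eqref{subgrad}, \eqref{srec}, and $\nu_k\le2$.
\end{proof}

The use of last visits to level sets and of pairwise obtuse vectors in the next
proof is due to~\cite[Section 4]{BCCP26}.

\begin{lemma}\label{lem:obtuse}
If every index in $i..N$ is $\rho$-regular, then
$Q_N\le Q_i+5(m+1)\delta(\rho)$.
\end{lemma}
\begin{proof}
Write $\delta=\delta(\rho)$. For $k\in i..(N-1)$, applying~\eqref{subgrad} at
index $k+1$ with $(p,w)=(\dot p^k,s^k)$ gives
$Q_{k+1}\le Q_k+\delta+2\rho^2\le Q_k+2\delta$.

Suppose that the claim fails. For $l\in0..(m+1)$, let $t_l$ be the last index
in $i..N$ with $Q_{t_l}\le Q_i+5l\delta$. Then $t_l<N$, and by the preceding
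bound,
\[
(\forall\,k\in t_l..N)\qquad Q_k\ge Q_{t_l}>Q_i+(5l-2)\delta.
\]
Put $w_l\doteq s^N-s^{t_l}$ and $T_l\doteq\sum_{k=t_l}^{N-1}\nu_k>0$.
Sum~\eqref{fejer} over $k\in t_l..(N-1)$ with $(p,w)=(\dot p^j,s^j)$. The
choices $j=t_l$ and $j=t_{l'}$, where $l'<l$, respectively give
\[
\norm{w_l}^2\le2T_l\delta,\qquad
\norm{w_{l'}}^2-\norm{w_{l'}-w_l}^2\le-4T_l\delta.
\]
Their sum is $2\inner{w_l}{w_{l'}}\le-2T_l\delta<0$. This is a contradiction,
since $\real^m$ cannot contain $m+2$ vectors with pairwise negative inner
products.
\end{proof}

\subsection{Algorithm analysis}

\begin{proposition}[Vanishing and fixed tolerances]\label{prop:vanish}
Suppose that~\eqref{bounded} holds and $Q^*>-\infty$. Let
$\bar\tau\doteq\limsup_k\tau_k$ be finite, and put
$\eta\doteq\sqrt{mR}\,\bar\tau^{1/4}+m\bar\tau^{1/2}$. There is a constant $C$
depending only on $\kappa$ such that every run satisfies
\begin{equation}\label{mainbound}
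\limsup_{k\to\infty}\norm{Mx^{k+1}-z^k}\le C\eta,\qquad
\limsup_{k\to\infty}Q(\dot p^k)-Q^*\le Cm\eta(R+\eta).
\end{equation}
In particular, if $\tau_k\to0$, then $Mx^{k+1}-z^k\to0$, $Q(\dot p^k)\to Q^*$,
and $\dot p^k-p^k\to0$. In that case every limit point of $\{p^k\}$ is a dual
solution, and $\norm{p^k}\to\infty$ if there is no dual solution.
\end{proposition}

\noindent The assumption $Q^*>-\infty$ holds whenever the primal problem is
feasible. For $\bar\tau\le(R/m)^2$, the two bounds are
$O\big((mR)^{1/2}\bar\tau^{1/4}\big)$ and $O\big((mR)^{3/2}\bar\tau^{1/4}\big)$.

\begin{proof}
Fix $e>2\sqrt{\bar\tau}$ and $k_0\ge1$ such that $e_k\le e$ for $k\ge k_0$.
Whenever Lemma~\ref{lem:window} applies, one may use~\eqref{subgrad} with
$k=j+L$ and $(p,w)=(\dot p^j,s^j)$ to obtain
\begin{equation}\label{drop}
\kappa L\rho^2/10\le Q_j-Q^*+\delta(\rho)
\qquad\text{for some }j\in(N-BL^2)..N.
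\end{equation}

The first step is to show that $\{r^k\}$ is bounded. If it is not, there is a
sequence of indices $N\to\infty$ along which
$\rho\doteq\norm{r^N}=\max_{k\in k_0..N}\norm{r^k}\to\infty$. Fix any $L\ge1$.
Far enough along this sequence, Lemma~\ref{lem:window} applies, $N-BL^2\ge k_0$,
and every index in $k_0..N$ is $\rho$-regular. Then~\eqref{drop} and
Lemma~\ref{lem:obtuse} give
\[
\kappa L\rho^2/10\le Q_{k_0}-Q^*+6(5m+6)\rho(R+\rho).
\]
Dividing by $\rho^2$ and taking the limit yields $\kappa L/10\le6(5m+6)$, which
is false for large $L$. Hence $\bar\rho\doteq\limsup_k\norm{r^k}$ is finite.

The second step bounds the dual error in terms of the residual. If
$\rho>\max\{\bar\rho,e\}$, all large indices are $\rho$-regular. For any
$p\in\dom Q$, summing~\eqref{fejer} with $w=p$ shows that
$\liminf_kQ_k\le Q(p)+\delta(\rho)$, since otherwise $\norm{s^k-p}^2$ would
become negative. Thus $\liminf_kQ_k\le Q^*+\delta(\rho)$, and
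Lemma~\ref{lem:obtuse} gives
\begin{equation}\label{dualerr}
\big(\forall\,\rho>\max\{\bar\rho,e\}\big)\qquad
\limsup_{k\to\infty}Q_k-Q^*\le(5m+6)\delta(\rho).
\end{equation}

The third step bounds the residual. Suppose that $\bar\rho\ge Be$, and take
$\rho\doteq3\bar\rho/2$ and $L\doteq\lfloor\rho/(Be)\rfloor\ge\rho/(2Be)$.
Lemma~\ref{lem:window} then applies for infinitely many $N$, so~\eqref{drop}
and~\eqref{dualerr} imply
\[
\frac{\kappa\rho^3}{20Be}\le(5m+7)\delta(\rho)\le72m\rho(R+\rho).
\]
With $C_1\doteq1440B/\kappa$, this says that $\rho^2\le C_1me(R+\rho)$. Hence
\[
\bar\rho\le\sqrt{C_1meR}+C_1me,
\]
an inequality that also holds if $\bar\rho<Be$. Letting
$e\downarrow2\sqrt{\bar\tau}$ proves the first bound in~\eqref{mainbound}.
Since $2\sqrt{\bar\tau}\le2\eta$, the second follows from~\eqref{dualerr}. The
remaining claims follow from~\eqref{errs} and the lower semicontinuity of $Q$.
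\end{proof}

Primal optimality requires a further condition, which cannot be omitted; see
Proposition~\ref{prop:sharp}\ref{ex:primalval}.

\begin{proposition}\label{prop:primal}
Suppose that $\dom f$ is bounded, the primal problem is feasible, and the set
$D\doteq M\dom f-\dom g$ is polyhedral or satisfies $0\in\ri D$. If
$\tau_k\to0$, then in every run
\[
f(\hat x^k)+g(\hat z^k)\to v^*=-Q^*,\qquad
\dist\big((\hat x^k,\hat z^k),\Xi^*\big)\to0,
\]
where $(\hat x^k,\hat z^k)$ is any one of the sequences $(x^{k+1},z^k)$,
$(\dot x^{k+1},\dot z^k)$, or $(\dot x^{k+1},\dot z^{k+1})$.
\end{proposition}
\begin{proof}
The set $\Xi^*$ is nonempty and compact. Since $f^*$ is finite everywhere,
Fenchel duality gives $v^*=-Q^*$~\cite[Corollary 31.2.1]{Roc70}. By
Proposition~\ref{prop:vanish} and~\eqref{srec}, $s^{k+1}-s^k\to0$. Because
$\prox_g$ is nonexpansive, it follows that
\begin{equation}\label{steps}
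\dot z^{k+1}-\dot z^k\to0,\qquad\dot p^{k+1}-\dot p^k\to0,\qquad
p^{k+1}-p^k\to0.
\end{equation}
Let $\hat p^k$ be $\dot p^k$ for the first two sequences and $\dot p^{k+1}$ for
the third. In each case, $\hat r^k\doteq M\hat x^k-\hat z^k\to0$ and
$\hat p^k-\dot q^k\to0$. By~\eqref{fy} or~\eqref{fyexact},
\[
f(\hat x^k)+g(\hat z^k)+\inner{\hat p^k}{\hat r^k}+Q(\hat p^k)
\le\tau_k+2R\norm{\hat p^k-\dot q^k}\to0.
\]
The value function $\varphi(u)\doteq\inf\{f(x)+g(z)\mid Mx-z=u\}$ is convex,
has domain $D$, and satisfies $\varphi(u)\ge-\inner pu-Q(p)$ for all $p$.
Therefore $f(\hat x^k)+g(\hat z^k)\le\varphi(\hat r^k)+o(1)$, with
$\hat r^k\in D$. Relative to its domain, a convex function is upper
semicontinuous at every relative interior point, and at every point if the
domain is polyhedral~\cite[Theorems 10.1, 10.2, and 20.5]{Roc70}. Hence
$\limsup_k\{f(\hat x^k)+g(\hat z^k)\}\le\varphi(0)=v^*$. The sequence
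$(\hat x^k,\hat z^k)$ is bounded and its limit points satisfy $Mx=z$, so both
claims follow from the lower semicontinuity of $f$ and $g$.
\end{proof}

\section{Convergence of the multipliers without square roots}

\subsection{Smooth plus polyhedral problems}

For the problems considered first, the multipliers behave like a point pushed
by the faces of a slightly perturbed polyhedron. The pushes from nearby faces
may be nonsummable, but they cause no motion along those faces. The following
lemma isolates this mechanism.

\begin{lemma}\label{lem:trap}
Let $b_i$, $i\in I$, be finitely many affine functions on $\real^m$, with
gradients $a_i$. Suppose that $p^{k+1}-p^k=\sum_{i\in I}\mu_i^ka_i\to0$ and
that, for every $i\in I$ and $\epsilon>0$,
\[
\liminf_{k\to\infty}b_i(p^k)\ge0,\qquad
\sum_{k\,:\,b_i(p^k)\ge\epsilon}|\mu_i^k|<\infty.
\]
Then $\{p^k\}$ converges.
\end{lemma}
\begin{proof}
Consider the sets $J\subseteq I$ for which there is an $\epsilon>0$ such that
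infinitely many $k$ satisfy $b_i(p^k)\ge3\epsilon$ for all $i\in J$. The empty
set qualifies. Take a maximal such $J$ and a corresponding $\epsilon$, and let
\[
\mathcal K\doteq\{k\mid(\forall\,i\in J)\;b_i(p^k)\ge\epsilon\},\qquad
V\doteq\operatorname{span}\{a_i\mid i\notin J\}.
\]
By maximality and the first displayed hypothesis, $b_i(p^k)\to0$ along
$\mathcal K$ for each $i\notin J$. The linear map
$v\mapsto(\inner{a_i}{v})_{i\notin J}$ is injective on $V$, so $\proj_V(p^k)$
converges along $\mathcal K$. The second displayed hypothesis gives
$\sum_{k\in\mathcal K}\norm{\proj_{V^\perp}(p^{k+1}-p^k)}<\infty$.
Consequently,
\[
\sup\big\{\norm{p^N-p^k}\;\big|\;N\ge k,\ k..N\subseteq\mathcal K\big\}\to0
\qquad\text{as }k\to\infty\text{ in }\mathcal K.
\]
Choose $k$ with $b_i(p^k)\ge3\epsilon$ for all $i\in J$, so large that neither
such a displacement nor any single later step changes any $b_i$ by more than
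$\epsilon$. If $k..N\subseteq\mathcal K$, then $b_i(p^N)\ge2\epsilon$ for all
$i\in J$, and so $N+1\in\mathcal K$. By induction, $\mathcal K$ contains all
large indices. The projections of $p^k$ onto $V$ and $V^\perp$ therefore both
converge.
\end{proof}

\begin{proposition}[Summable tolerances]\label{prop:poly}
Let $f=h_f+\psi_f$ and $g=h_g+\psi_g$, where $h_f,h_g$ are finite
differentiable convex functions and $\psi_f,\psi_g$ are polyhedral convex
functions. Suppose that $\dom f$ is bounded and the primal problem is feasible.
If $\sum_k\tau_k<\infty$, then in every run $\{p^k\}$ converges to a dual
solution, and the conclusions of Proposition~\ref{prop:primal} hold.
\end{proposition}

\noindent The functions $h_f$ and $h_g$ may be arbitrarily flat, their
gradients need not be Lipschitz, and the dual solution set may be unbounded.

\begin{proof}
The set $D$ is polyhedral, so Propositions~\ref{prop:vanish}
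and~\ref{prop:primal} apply. It remains only to show that $\{p^k\}$ converges.
For $\xi=(x,z)$, write $A\xi\doteq Mx-z$, $h(\xi)\doteq h_f(x)+h_g(z)$, and
$\psi(\xi)\doteq\psi_f(x)+\psi_g(z)$.

As observed by Mangasarian~\cite{Man88}, $\nabla h$ is constant on $\Xi^*$.
Indeed, $h+\psi$ is constant on the segment joining any $\xi,\xi'\in\Xi^*$, so
$h$ is affine there, and thus $\xi'$ minimizes
$h-\inner{\nabla h(\xi)}{\cdot}$. Let $d$ be this constant gradient, and let
$h_0$ be the constant value of $h-\inner d\cdot$ on $\Xi^*$.

For $k\ge1$ and $j\in\{k,k+1\}$, define
\[
\xi^{kj}\doteq(x^{k+1},z^j),\qquad
\dot\xi^{kj}\doteq(\dot x^{k+1},\dot z^j),\qquad
w^{kj}\doteq(-M\transpose\dot q^k,\dot p^j)-\nabla h(\dot\xi^{kj}).
\]
Lemma~\ref{lem:gap} gives $w^{kj}\in\partial\psi(\dot\xi^{kj})$, so
by~\eqref{fyexact},
\begin{equation}\label{psistar}
\psi^*(w^{kj})=\phi(\dot q^k)+g^*(\dot p^j)
 +h(\dot\xi^{kj})-\inner{\nabla h(\dot\xi^{kj})}{\dot\xi^{kj}}.
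\end{equation}
Combining~\eqref{psistar} with~\eqref{fy} and the gradient inequality for $h$
yields
\begin{equation}\label{psigap}
\psi(\xi^{kj})+\psi^*(w^{kj})-\inner{w^{kj}}{\xi^{kj}}\le\tau_k+\tau_{k+1}.
\end{equation}
As $k\to\infty$, the points $\dot\xi^{kj}$ approach the compact set $\Xi^*$,
while $Q(\dot p^j)\to Q^*$ and both $\dot q^k-p^k$ and $\dot p^j-p^k$ tend to
zero. Since $\nabla h$ is continuous and $\phi$ is Lipschitz,
\begin{equation}\label{wlimit}
w^{kj}+A\transpose p^k+d\to0,\qquad\psi^*(w^{kj})\to Q^*+h_0.
\end{equation}

A polyhedral convex function is finitely
generated~\cite[Corollary 19.1.2]{Roc70}. That is, there are finitely many
vectors $v_i$, scalars $c_i$, and $\chi_i\in\{0,1\}$ such that
\[
(\forall\,\xi\in\dom\psi)\qquad
\psi(\xi)=\min\Big\{\sum_i\lambda_ic_i\;\Big|\;\lambda\ge0,\
 \sum_i\lambda_iv_i=\xi,\ \sum_i\lambda_i\chi_i=1\Big\}.
\]
When $\psi^*(w)$ is finite,
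$S_i(w)\doteq c_i-\inner w{v_i}+\chi_i\psi^*(w)$ is nonnegative. This follows
from $\psi(v_i)\le c_i$ if $\chi_i=1$, and from
$\psi(\xi+tv_i)\le\psi(\xi)+tc_i$ for all $t\ge0$ if $\chi_i=0$. Let
$\lambda^{kj}$ attain the minimum for $\xi^{kj}$, and define
\[
b_i(p)\doteq\inner{Av_i}{p}+c_i+\inner d{v_i}+\chi_i(Q^*+h_0).
\]
Then~\eqref{psigap} and~\eqref{wlimit} give
\[
\sum_i\lambda_i^{kj}S_i(w^{kj})\le\tau_k+\tau_{k+1},\qquad
S_i(w^{kj})-b_i(p^k)\to0.
\]
Thus $\liminf_kb_i(p^k)\ge0$. Moreover, for each $\epsilon>0$, one has
$\lambda_i^{kj}\le2(\tau_k+\tau_{k+1})/\epsilon$ for all large $k$ with
$b_i(p^k)\ge\epsilon$. Finally, \eqref{pstep} may be written
\[
p^{k+1}-p^k=A\xi^{k,k+1}+(\nu_k-1)A\xi^{kk}
=\sum_i\big(\lambda_i^{k,k+1}+(\nu_k-1)\lambda_i^{kk}\big)Av_i,
\]
and this vector tends to zero by~\eqref{steps}. Lemma~\ref{lem:trap} therefore
applies with $a_i=Av_i$.
\end{proof}

\subsection{Problems with a primal growth exponent}

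Now drop~\eqref{bounded} and assume strong duality, as in
Theorem~\ref{thm:old}. Let $Z^*$ be the closure of $MX^*$. For each dual
solution $p$, define the augmented Lagrangian gap
\[
H_p(x,z)\doteq f(x)+g(z)+\inner p{Mx-z}+\norm{Mx-z}^2-v^*.
\]
One has $H_p(x,z)\ge\norm{Mx-z}^2$, and $H_p$ vanishes exactly on $\Xi^*$.

\begin{definition}
The problem has \emph{growth exponent} $\gamma\in(0,\half]$ if there are a dual
solution $p^*$ and a constant $K$ such that
\begin{equation}\label{growth}
(\forall\,x,z)\qquad\min\{1,\dist(z,Z^*)\}\le KH_{p^*}(x,z)^\gamma.
\end{equation}
\end{definition}

\noindent This condition concerns only the distance to the primal solutions.
In the limiting case $\gamma=0$ it is vacuous, and the tolerance condition in
the next result becomes that of Theorem~\ref{thm:old}.

\begin{proposition}[Intermediate powers]\label{prop:growth}
Suppose that strong duality holds and the problem has growth exponent $\gamma$.
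Let $\theta\doteq1/(2-2\gamma)\in(\half,1]$. If $\sum_k\tau_k^\theta<\infty$,
then in every run $\{p^k\}$ converges to a dual solution,
\[
Mx^{k+1}-z^k\to0,\qquad\dist(z^k,Z^*)\to0,\qquad f(x^{k+1})+g(z^k)\to v^*,
\]
and every limit point of $\{x^k\}$ lies in $X^*$.
\end{proposition}
\begin{proof}
Let $p^*$ satisfy~\eqref{growth}. Every $w\in Z^*$ satisfies
$-w\in\partial\phi(p^*)$ and $w\in\partial g^*(p^*)$, by strong duality and the
closedness of subdifferentials. Fix $k\ge1$. These two subgradient inequalities
and~\eqref{fy} show that, for all $w\in Z^*$,
\begin{align*}
G_f(w)&\doteq\tau_k^x-\inner{\dot q^k-p^*}{Mx^{k+1}-w}
 \ge f(x^{k+1})+\phi(p^*)+\inner{p^*}{Mx^{k+1}}\ge0,\\
G_g(w)&\doteq\tau_{k-1}^z+\inner{\dot p^k-p^*}{z^k-w}
 \ge g(z^k)+g^*(p^*)-\inner{p^*}{z^k}\ge0.
\end{align*}
Put $G\doteq G_f+G_g$ and $w^k\doteq\proj_{Z^*}(s^k-p^*)$, and define
\[
\Psi_k\doteq\norm{s^k-p^*-w^k}^2,\qquad
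E_k\doteq G(w^k)+\norm{r^k}^2,\qquad d_k\doteq\dist(z^k,Z^*).
\]
Then $E_k\ge H_{p^*}(x^{k+1},z^k)\ge\norm{r^k}^2$.

The first task is to compare $\norm{z^k-w^k}$ with $d_k$. Let
$\bar w\doteq\proj_{Z^*}(\dot z^k)$. Since projection is firmly nonexpansive
and $s^k-p^*-\dot z^k=\dot p^k-p^*$,
\begin{align*}
\norm{w^k-\bar w}^2&\le\inner{\dot p^k-p^*}{w^k-\bar w}=G_g(\bar w)-G_g(w^k)\\
&\le G(\bar w)=G(w^k)+\inner{\dot q^k-\dot p^k}{\bar w-w^k}.
\end{align*}
By~\eqref{errs}, it follows that $\norm{w^k-\bar w}\le2\sqrt{E_k}+e_k$. Also
$\norm{z^k-\bar w}\le d_k+2e_k$, so
\begin{equation}\label{compare}
\max\big\{\norm{z^k-w^k},\norm{Mx^{k+1}-w^k}\big\}\le d_k+3\sqrt{E_k}+3e_k.
\end{equation}

Substituting the definitions of $\dot q^k$ and $\dot p^k$ into $G(w^k)$ gives
the identity
\[
\inner{r^k}{s^k-p^*-w^k}
=\tau_k-E_k-\inner{\alpha^k}{Mx^{k+1}-w^k}+\inner{\beta^k}{z^k-w^k}.
\]
Now $\Psi_{k+1}\le\norm{s^k+\nu_kr^k-p^*-w^k}^2$ and
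$\nu_k(2-\nu_k)\ge\kappa$. Writing $C$ for constants independent of $k$, one
obtains from~\eqref{compare} that
\begin{align*}
\Psi_{k+1}&\le\Psi_k-\kappa E_k+4\tau_k+4e_k\big(d_k+3\sqrt{E_k}+3e_k\big)\\
&\le\Psi_k-\frac\kappa2E_k+C\tau_k+8\sqrt{\tau_k}\,d_k.
\end{align*}
By~\eqref{growth}, $d_k\le KE_k^\gamma\max\{1,d_k\}$. Young's inequality with
exponents $1/\gamma$ and $2\theta\le2$ then gives
\[
8\sqrt{\tau_k}\,d_k\le\frac\kappa4E_k+C\tau_k^\theta(1+d_k^2).
\]
Since $\dot z^k=\prox_g(s^k)$ and $w^k=\prox_g(w^k+p^*)$, one also has
$d_k\le e_k+\sqrt{\Psi_k}$. As $\{\tau_k\}$ is bounded, these estimates combine
into
\[
\Psi_{k+1}\le(1+C\tau_k^\theta)\Psi_k-\frac\kappa4E_k+C\tau_k^\theta.
\]
Because $\sum_k\tau_k^\theta<\infty$, it follows that $\{\Psi_k\}$ converges
and $\sum_kE_k<\infty$~\cite[Lemma 5.31]{BC17}. Hence
$\sum_k\norm{r^k}^2<\infty$ and $H_{p^*}(x^{k+1},z^k)\to0$, which together
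with~\eqref{growth} give the three displayed limits. Lower semicontinuity then
gives the claim about $\{x^k\}$. By~\eqref{compare}, $z^k-w^k\to0$, so
$\norm{p^k-p^*}=\sqrt{\Psi_k}+o(1)$ converges. In particular, $\{p^k\}$ is
bounded.

The next task is to find an optimal limit point of $\{p^k\}$, even though
$\{z^k\}$ may be unbounded. Adding the inequalities in~\eqref{fy} gives
\begin{equation}\label{dualcluster}
\phi(\dot q^k)+g^*(\dot p^k)\le\tau_k-f(x^{k+1})-g(z^k)
 -\inner{\dot q^k}{r^k}-\inner{\dot q^k-\dot p^k}{z^k}.
\end{equation}
By~\eqref{srec} and the Cauchy-Schwarz inequality, $\norm{s^k}=O(\sqrt k)$, and
so $\norm{z^k}=O(\sqrt k)$. Since $\sum_k\norm{\dot q^k-\dot p^k}^2<\infty$,
there is a subsequence along which $\sqrt k\,\norm{\dot q^k-\dot p^k}\to0$ and
$p^k$ converges to some $\bar p$. Along it, \eqref{dualcluster} and lower
semicontinuity give $Q(\bar p)\le-v^*$. Thus $\bar p$ is a dual solution.

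Finally, for $\lambda\in(0,1)$, the point
$p_\lambda\doteq(1-\lambda)\bar p+\lambda p^*$ is a dual solution with
$H_{p_\lambda}\ge\lambda H_{p^*}$. It therefore satisfies~\eqref{growth} with a
larger constant. By what has been proved, $\norm{p^k-p_\lambda}$ converges,
necessarily to $\lambda\norm{\bar p-p^*}$. Hence
$\limsup_k\norm{p^k-\bar p}\le2\lambda\norm{\bar p-p^*}$, and letting
$\lambda\downarrow0$ completes the proof.
\end{proof}

Standard error bounds supply growth exponents for broad classes of problems.

\begin{lemma}
Assume strong duality. If $f$ and $g$ are piecewise linear-quadratic, the
problem has growth exponent $\half$. If $f$ and $g$ are semialgebraic and $X^*$
is bounded, it has some growth exponent $\gamma\in(0,\half]$.
\end{lemma}
\begin{proof}
Let $H=H_{p^*}$ for any dual solution $p^*$. It suffices to
verify~\eqref{growth} where $H$ is small. In the first case, the graph of
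$\partial H$ is a finite union of polyhedra~\cite[Proposition 12.30]{RW98}. By
Robinson's theorem~\cite{Rob81}, there is then a $K'$ such that
$\dist(\xi',\Xi^*)\le K'\norm y$ whenever $y\in\partial H(\xi')$ is small
enough. Given $\xi$, take $\xi'=\prox_H(\xi)$ and $y=\xi-\xi'$. Then
$\norm y^2\le2H(\xi)$, so $\dist(\xi,\Xi^*)\le(1+K')\sqrt{2H(\xi)}$ when
$H(\xi)$ is small.

In the second case, $H$ has compact level sets. The function
$t\mapsto\sup\{\dist(\xi,\Xi^*)\mid H(\xi)\le t\}$ is therefore finite and
tends to zero as $t\downarrow0$. It is also semialgebraic, so its Puiseux
expansion shows that it is $O(t^\gamma)$ for some $\gamma\in(0,\half]$.
\end{proof}

\section{Sharpness of the tolerance conditions}\label{sec:sharp}

All the runs in this section have $\nu_k\equiv1$ and exact $g$ minimizations,
so that $\tau_k=\tau_k^x$ and $\dot p^k=p^k$. Part~\ref{ex:primalseq} below is
an instance of a phenomenon known for inexact orbits of nonexpansive maps;
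compare~\cite{PRZ08}.

\begin{proposition}\label{prop:sharp}
The following statements hold.
\begin{enumerate}[label={(\roman*)}]
\item\label{ex:quarter} For each $\tau\in(0,1]$, some linear program with $m=2$
and $R=1$ has a run with $\tau_k\equiv\tau$ in which the left sides of both
inequalities in~\eqref{mainbound} are at least $\tau^{1/4}/2$.
\item\label{ex:vanish} There is a linear program satisfying~\eqref{bounded}
such that, whenever $\tau_k\not\to0$, some run has $Q(p^k)\not\to Q^*$.
\item\label{ex:sum} There is a problem in the class of
Proposition~\ref{prop:poly} such that, whenever $\sum_k\tau_k=\infty$, some run
has $\norm{p^k}\to\infty$.
\item\label{ex:growth} For each $\gamma\in(0,\half]$, there is a problem with
strong duality, bounded $\dom f$, a unique primal solution, and growth exponent
$\gamma$ such that, whenever $\{\tau_k\}$ is nonincreasing and
$\sum_k\tau_k^{1/(2-2\gamma)}=\infty$, some run has $\norm{p^k}\to\infty$.
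\item\label{ex:primalseq} For every problem with strong duality for which
$MX^*$ is not a singleton, whenever $\sum_k\sqrt{\tau_k}=\infty$, there is a
run in which $\{z^k\}$ does not converge.
\item\label{ex:primalval} Some problem with strong duality and bounded $\dom f$
has a run with $\tau_k\to0$ in which $\{x^k\}$ has a nonoptimal limit point.
\end{enumerate}
\end{proposition}
\begin{proof}
In~\ref{ex:quarter}--\ref{ex:growth}, take $M=\identity$ and $g=\iota_V$ for a
subspace $V$, with $z^0\in V$ and $p^0\in V^\perp$. The recursions then give
$z^{k+1}=\proj_V(x^{k+1})$ and $p^{k+1}=p^k+\proj_{V^\perp}(x^{k+1})$.

\ref{ex:quarter} Let $\omega\doteq\tau^{1/4}$,
$w\doteq(\cos\omega,\sin\omega)$, and $V\doteq\real\times\{0\}$. Let $f$ be the
indicator function of the segment $[-w,w]$. The sequences
\[
x^k=\cos(k\omega)\,w,\qquad z^k=\proj_V(x^k),\qquad
p^k=\Big(0,\ \cos(\omega/2)\sin\big((k+\half)\omega\big)\Big)
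\]
satisfy these recursions. On the line $x=tw$, the minimand in~\eqref{xstep} is
$\half(t-\bar t_k)^2$ plus a constant, where $\bar t_k\doteq\inner w{z^k-p^k}$.
Direct calculation gives
\[
\cos\big((k+1)\omega\big)-\bar t_k=\frac{1-\cos\omega}{2}
\Big((1+2\cos\omega)\cos(k\omega)+\cos\big((k+1)\omega\big)\Big),
\]
which has absolute value at most $\omega^2$. Every gap is thus at most
$\tau/2$. Here $Q^*=0$, $Q(p^k)=|p_2^k|\sin\omega$, and
$\norm{r^k}\ge|\cos((k+1)\omega)|\sin\omega$. An angle advancing in steps of
$\omega$ comes within $\omega/2$ of any given direction infinitely often. Both
upper limits are therefore at least $\cos^2(\omega/2)\sin\omega\ge\omega/2$.

\ref{ex:vanish} Let $f=\iota_{[-1,1]}$, $V=\{0\}$, and $p^0=0$, so that
$Q(p)=|p|$. The choice $x^{k+1}=\min\{1,\sqrt{2\tau_k}\}-p^k$ has gap at most
$\tau_k$ and gives $p^{k+1}=\min\{1,\sqrt{2\tau_k}\}$.

\ref{ex:sum} Let $f=\iota_{[0,1]}$, $V=\{0\}$, and $p^0=0$. For $p^k\ge0$, the
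gap of $x\in[0,1]$ is $p^kx+x^2/2$, so one may take
$x^{k+1}=\min\{1,\tau_k\}/(1+p^k)$. Then $p^{k+1}=p^k+x^{k+1}$ is
nondecreasing. If it were bounded, $\{\tau_k\}$ would be summable.

\ref{ex:growth} Let $\mu\doteq1/\gamma\ge2$, $b(t)\doteq|t|^\mu/\mu$, and
$V\doteq\real\times\{0\}$. Let $f$ be the indicator function of
$\{x\in\real^2\mid b(x_1)\le x_2\le1\}$. Then $X^*=\{0\}$, and $p^*=(0,1)$ is a
dual solution. Where it is finite, $H=H_{p^*}(x,z)$ is at least
$b(x_1)+(x_1-z_1)^2$. Hence $|z_1|\le(\mu H)^\gamma+H^{1/2}$, which
implies~\eqref{growth}.

Start from $z^0=(1,0)$ and $p^0=0$. As long as $p_2^k\ge0$, the best second
coordinate in~\eqref{xstep} for $x_1=t$ is $b(t)$. The resulting objective is
the $1$-strongly convex function
\[
\Phi_k(t)\doteq p_2^k\,b(t)+\half b(t)^2+\half(t-z_1^k)^2.
\]
For $z_1^k\in[0,1]$, one has $\Phi_k'(0)\le0\le\Phi_k'(z_1^k)$. Let $t$ be the
largest point of $[0,z_1^k]$ with $\Phi_k'(t)\le\sqrt{2\tau_k}$, and take
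$x^{k+1}=(t,b(t))$. Then $\Phi_k'(t)\ge0$, so the gap is at most
$\half\Phi_k'(t)^2\le\tau_k$. Also $z_1^{k+1}=t$ and $p_2^{k+1}=p_2^k+b(t)$.

Suppose that the nondecreasing sequence $\{p_2^k\}$ is bounded by some $\Pi$.
Then $\Phi_k'(t)\le(\Pi+1)t^{\mu-1}$ on $[0,z_1^k]$. Since $\{\tau_k\}$ is
nonincreasing, induction gives
\[
z_1^{k+1}\ge\min\Big\{1,\big(\sqrt{2\tau_k}/(\Pi+1)\big)^{1/(\mu-1)}\Big\}.
\]
As $\mu/(2\mu-2)=1/(2-2\gamma)$, it follows that $\sum_kb(z_1^{k+1})=\infty$,
contradicting the bound $\Pi$.

\ref{ex:primalseq} Suppose that $p^k$ is a dual solution and $z^k\in MX^*$.
Each $x\in X^*$ minimizes $f+\inner{p^k}{M\,\cdot}$, so its gap
in~\eqref{xstep} is $\half\norm{Mx-z^k}^2$. Choosing $x^{k+1}=x$ gives
$z^{k+1}=Mx$ and $p^{k+1}=p^k$. Thus $\{z^k\}$ can traverse a segment of $MX^*$
back and forth forever, in steps of length at most $\sqrt{2\tau_k}$.

\ref{ex:primalval} Let $f(x)=x_3$ on
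$\{x\in\real^3\mid x_1^2\le x_2x_3,\ x_2,x_3\in[0,1]\}$, and $f=+\infty$
elsewhere. Let $Mx=(x_1,x_2)$ and $g=\iota_{\{0\}}$, so that $X^*=\{0\}$.
Starting from $z^0=p^0=0$, one has $z^k=0$ and $p^{k+1}=p^k+Mx^{k+1}$. For $p$
in the convex set $S\doteq\{p\mid p_2\ge p_1^2/4\}$, the arithmetic-geometric
mean inequality gives $f(x)+\inner p{Mx}\ge0$. Hence each such $p$ is a dual
solution, and the minimum in~\eqref{xstep} is $0$ when $p^k\in S$.

Given the current multiplier $p\in S$, take an integer $N\ge1$ with $N^2>p_2$,
and put $u\doteq(-2N,N^2)-p$. For large $L$, using
$x=(u_1,u_2,u_1^2/u_2)/L$ for $L$ iterations moves the multiplier within $S$ to
$(-2N,N^2)$. The gaps are $O(1/L)$, and so can be kept below $N^{-2}$. Next use
$x=(N^{-1},N^{-2},1)$, whose gap is $\half(N^{-2}+N^{-4})$ and which leaves the
multiplier in $S$. Repeating this construction with $N\to\infty$ gives a run
with vanishing gaps and the limit point $(0,0,1)$.
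\end{proof}

Part~\ref{ex:growth} with $\gamma<\half$ shows that the polyhedral structure in
Proposition~\ref{prop:poly} cannot be dropped. Letting $\gamma\downarrow0$
shows that the power $\half$ in Theorem~\ref{thm:old} cannot be increased for
all convex problems at once.

\section{Stochastic mixed-integer programming applications}\label{sec:sp}

Consider a stochastic program whose scenarios $i\in1..\ell$ have probabilities
$\pi_i>0$, finite feasible sets $K_i$, and differentiable convex costs $h_i$.
Let $\overline M$ delete the last-stage variables of one scenario, let $M$ do
so for all scenarios, and let $\mathcal N\subseteq\real^m$ be the
nonanticipativity subspace. The relaxation studied in~\cite[Section 7]{Eck26},
and for linear costs in~\cite{BCDELLO18}, is
\begin{equation}\label{relax}
v^*=\min\Big\{\sum_{i=1}^\ell\pi_ih_i(x_i)\;\Big|\;Mx\in\mathcal N,\
(\forall\,i\in1..\ell)\ x_i\in\conv K_i\Big\}.
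\end{equation}

Let $\mathrm P$ be a positive definite diagonal matrix. The objective-gap
version of progressive hedging~\cite{RW91} developed
in~\cite[Section 6.1]{Eck26} is the method~\eqref{xstep}--\eqref{pstep} with
\[
f(x)=\sum_{i=1}^\ell\big(\pi_ih_i(x_i)+\iota_{\conv K_i}(x_i)\big),\quad
g=\iota_{\mathcal N},\quad c=1,\quad
W=\diag(\pi_1\mathrm P,\ldots,\pi_\ell\mathrm P),
\]
started from $z^0\in\mathcal N$ and $p^0\in\mathcal N^\perp$. The $g$
minimization is exact. In terms of the scaled multipliers
$w_i^k\doteq p_i^k/\pi_i$, scenario $i$ computes
\[
x_i^{k+1}\in\approxmin{\sigma_{ik}}{x_i\in\conv K_i}
\Big\{h_i(x_i)+\inner{w_i^k}{\overline Mx_i}
 +\half\norm{\overline Mx_i-z_i^k}_{\mathrm P}^2\Big\},
\]
so that $\tau_k=\sum_i\pi_i\sigma_{ik}$. Each multiplier estimate supplies the
lower bound
\[
\mathrm{LB}_k\doteq\sum_{i=1}^\ell\pi_i\min_{x_i\in\conv K_i}
\big\{h_i(x_i)+\inner{w_i^k}{\overline Mx_i}\big\}\le v^*.
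\]
For linear costs these minima may be taken over the sets $K_i$, and $v^*$ is
the Lagrangian bound of the discrete problem.

\begin{proposition}
Suppose that~\eqref{relax} is feasible, and let
$R^2\doteq\sum_i\pi_i\max_{x_i\in K_i}\norm{\overline Mx_i}_{\mathrm P}^2$.
\begin{enumerate}[label={(\roman*)}]
\item If $\sum_i\pi_i\sigma_{ik}\le\sigma\le(R/m)^2$ for all large $k$, then
\[
\limsup_{k\to\infty}\,(v^*-\mathrm{LB}_k)\le C(mR)^{3/2}\sigma^{1/4},
\]
where $C$ depends only on $\kappa$.
\item If $\sigma_{ik}\to0$ for every $i$, then $\mathrm{LB}_k\to v^*$,
$\sum_i\pi_ih_i(x_i^k)\to v^*$, and the distance from $x^k$ to the solution set
of~\eqref{relax} tends to zero.
\item If $\sum_k\sigma_{ik}<\infty$ for every $i$, then in addition $\{w^k\}$
converges to an optimal scaled multiplier vector.
\end{enumerate}
\end{proposition}
\begin{proof}
Since the $g$ minimization is exact, $\dot p^k=p^k\in\mathcal N^\perp$ and
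$Q(p^k)=-\mathrm{LB}_k$. Condition~\eqref{bounded} holds in the norm
$\norm{\cdot}_W$. The functions $f$ and $g$ have the form required in
Proposition~\ref{prop:poly}, so $D$ is polyhedral and $Q^*=-v^*$. The claims
now follow from Propositions~\ref{prop:vanish}, \ref{prop:primal},
and~\ref{prop:poly}.
\end{proof}

For tolerances $\sigma_{ik}=k^{-a}$, Theorem~\ref{thm:old} requires $a>2$. The
proposition gives convergence of the multipliers for $a>1$, and convergence of
the bounds and primal optimality for every $a>0$. As in~\cite{Eck26}, any
subproblem solver that certifies an objective gap may be used, and no recourse
assumption is needed.

\section*{Future work}

The exponent $1/4$ in Proposition~\ref{prop:vanish} is optimal, but the best
dependence of~\eqref{mainbound} on $m$ is not determined here. Whether the
looser tolerances also reduce running times is a question for computational
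study.

\end{document}
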